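# A SHORT PROOF OF THE FIRST-ORDER THEORY OF PRINCIPAL COMPONENTS FOR SPARSE FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

Hall, Müller and Wang considered principal components estimated by local linear smoothing from a few noisy observations of each of $n$ curves. Their main theorem gives a first-order expansion of the squared error of each eigenfunction, and a root-$n$ central limit theorem for the eigenvalues. We give a short, self-contained proof of both parts, under weaker assumptions. It rests on the fact that the smoother's weights are dominated by the kernel, so that limits can be taken one point at a time. The variance constants in the original statement are incorrect, and a term due to estimating the mean is missing. We show that these corrections are necessary, and prove the corrected theorem over the whole of the original range of bandwidths.

## 1. Introduction.

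1.1. *Principal components from sparse data.* When each subject in a study is seen only a few times, the covariance function has to be estimated by pooling subjects and smoothing in two dimensions. Hall, Müller and Wang [5] discovered that the principal components of this estimator are more accurate than the estimator itself. Eigenfunctions converge at one-dimensional rates, and eigenvalues at rate $n^{-1/2}$. Their Theorem 1 describes both errors to first order.

The proof in [5] expands the sample paths, splits the covariance error into seven parts, and controls these by uniform convergence rates and moment calculations. Many of the calculations, and the proofs of two perturbation lemmas, are only indicated.

Here we condition on the observation times. The stochastic error is then a sum of independent centered terms, and a relative error $o(1)$ in the weights produces only a relative error $o(1)$ in that sum. So the weights need no rate of convergence: a bound and a pointwise limit are enough. The bound comes from counting design points in cells, and this is the only uniform probability estimate in the paper. We use no expansion of sample paths and no truncation. One argument treats both the mean and the covariance, and it serves both parts of the theorem. Four moments suffice, and the design density may be discontinuous and unbounded.

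The formulae printed in [5] cannot be proved as they stand, as Section 3.2 shows. Our Theorem 1 concerns the same estimators, keeps the same bias constant, and has the correct variance terms. We do not revisit Theorems 2 and 3 of [5].

The closest later work is that of Li and Hsing [8], who derived almost sure upper bounds, with logarithmic factors, from uniform convergence of the smoothers. Zhou, Wei and Yao [14] obtained eigenfunction bounds and eigenvalue limit laws for diverging indices. Cai, Li and Hu [1] gave Gaussian approximations for a spline estimator, Yan and Yao [11] gave minimax rates for a sieve estimator, and Holzmann and Wilk [6] treated synchronous designs. These papers have wider aims. We know of no later proof of the exact expansion in [5].

Our ingredients are classical. Lemma 1 is standard perturbation theory (see [7], Chapter 5), in a form close to Lemmas 1 and 2 of [5]. The splitting of the resolvent in Step (vi) is an operator version of (4.6) in [5]. Bounding local polynomial weights through the least eigenvalue of the design matrix is as in Tsybakov [10], Section 1.6. For equivalent kernels see [3], and for the use of Lebesgue points in smoothing see [2]. The application of Fatou's lemma in Step (iii) is that of Pratt [9], and the treatment of a squared error as a degenerate $U$-statistic follows Hall [4]. Variances are organized by the overlap of pairs of observations, as in [1, 13].

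## 2. Functional PCA from scattered observations.

2.1. *Model and principal components.* Let $X$ be a jointly measurable random function on a compact interval $\mathscr I$. Put $\mu=E(X)$, $\phi(u,v)=E\{X(u)X(v)\}$ and $\psi=\phi-\mu\otimes\mu$, where $(a\otimes b)(u,v)=a(u)b(v)$. We identify a kernel with its integral operator, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathscr I)$ or $L_2(\mathscr I^2)$. The operator $\psi$ has eigenvalues $\theta_1\ge\theta_2\ge\cdots\ge0$ and orthonormal eigenfunctions $\psi_k$. Sums over $k$ run over a complete eigenbasis, including a basis of the null space.

The data are the pairs $(T_{ij},Y_{ij})$, where

$$Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 1\le j\le m_i,\quad 1\le i\le n.$$

The $X_i$ are copies of $X$, the $T_{ij}$ have density $f$ on $\mathscr I$, and the $\varepsilon_{ij}$ are copies of an error $\varepsilon$ with mean zero and variance $\sigma^2$. All of these are independent. The $m_i$ are deterministic. Define

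$$N_d=\sum_{i=1}^n m_i(m_i-1)\cdots(m_i-d+1),\qquad N=\tfrac12N_2 .$$

2.2. *Estimation.* The estimators are those of [5]; see also [12]. We describe the two smoothers together.

- For $d=1$, let $\alpha$ range over the pairs $(i,j)$. Put $T_\alpha=T_{ij}$, $Z_\alpha=Y_{ij}$, $g=\mu$ and $h=h_\mu$.
- For $d=2$, let $\alpha$ range over the triples $(i,j,k)$ with $j\ne k$. Put $T_\alpha=(T_{ij},T_{ik})$, $Z_\alpha=Y_{ij}Y_{ik}$, $g=\phi$ and $h=h_\phi$.

In each case there are $N_d$ indices, $T_\alpha$ has density $f_d(t)=\prod_l f(t_l)$, and the residual

$$e_\alpha=Z_\alpha-g(T_\alpha)$$

has mean zero given all the observation times.

For $s\in\mathbb R^d$ write $K(s)=\prod_lK(s_l)$, $K_h(s)=h^{-d}K(s/h)$ and $z(s)=(1,s^{\mathrm T})^{\mathrm T}$. Put $s_\alpha=(T_\alpha-u)/h$. The estimator $\hat g(u)$ is the intercept in the least-squares regression of $Z_\alpha$ on $z(s_\alpha)$, with weights $K(s_\alpha)$. With $[\,\cdot\,]_1$ denoting the first component, it equals $N_d^{-1}\sum_\alpha w_\alpha(u)Z_\alpha$, where

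$$
\begin{aligned}
w_\alpha(u)&=K_h(T_\alpha-u)\,[M(u)^{-1}z(s_\alpha)]_1,\\
M(u)&=N_d^{-1}\sum_\alpha K_h(T_\alpha-u)\,z(s_\alpha)z(s_\alpha)^{\mathrm T}.
\end{aligned}\tag{2.1}
$$

This defines $\hat\mu$ and $\hat\phi$. The kernel $\hat\psi=\hat\phi-\hat\mu\otimes\hat\mu$ is symmetric. Let $\hat\theta_r$ be its $r$th largest eigenvalue, and $\hat\psi_r$ a corresponding unit eigenfunction with $\langle\hat\psi_r,\psi_r\rangle\ge0$.

## 3. Theoretical properties.

3.1. *Main theorem.* We refer to the following as conditions (A).

1. $\sup_uE\{X(u)^4\}+E(\varepsilon^4)<\infty$, and $\mu$ and $\phi$ are twice differentiable with bounded second derivatives.
2. The density $f$ is bounded away from zero on $\mathscr I$, and the $m_i$ are bounded and at least 2.
3. $K$ is a continuous, symmetric, compactly supported probability density.
4. $\theta_1>\cdots>\theta_{j_0+1}$, for a fixed $j_0\ge1$.
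5. $h_\mu+h_\phi\to0$, $nh_\mu/\log n\to\infty$ and $nh_\phi^2/\log n\to\infty$.

Put $\kappa=\int K^2$ and $\kappa_2=\int s^2K(s)\,ds$, both in one dimension, and put $\chi=\frac12\kappa_2(\partial_u^2\phi+\partial_v^2\phi)$. For $1\le r\le j_0$ let $\mu_r=\langle\mu,\psi_r\rangle$, $q_r=\psi_r/f$ and

$$
\begin{aligned}
v_r&=\iint\Big(E[\{X(s)^2+\sigma^2\}\{X(t)^2+\sigma^2\}]-\phi(s,t)^2\Big)\frac{\psi_r(t)^2}{f(s)f(t)}\,ds\,dt,\\
v_r'&=\iiint\Big(E[\{X(s)^2+\sigma^2\}X(t)X(t')]-\phi(s,t)\phi(s,t')\Big)\frac{\psi_r(t)\psi_r(t')}{f(s)}\,ds\,dt\,dt'.
\end{aligned}
$$

The eigenfunction error is described by

$$
\begin{aligned}
C_1&=\frac{\kappa}{2\theta_r^2}\Big(v_r+\frac{N_3}{N_2}\,v_r'\Big),\qquad
C_2=\sum_{k\ne r}\frac{\langle\chi\psi_r,\psi_k\rangle^2}{(\theta_r-\theta_k)^2},\\
C_3&=\frac{\kappa}{\theta_r^2}\int\frac{\psi(t,t)+\sigma^2}{f(t)}\,dt,\qquad
\rho^2=\frac1{nh_\phi}+h_\phi^4+\frac{\mu_r^2}{nh_\mu}.
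\end{aligned}\tag{3.1}
$$

The eigenvalue error is described by the independent centered vectors $\xi_i=(\xi_{i1},\dots,\xi_{ij_0})^{\mathrm T}$, where

$$
\xi_{ir}=\frac1{N_2}\sum_{j\ne k}e_{ijk}\,q_r(T_{ij})q_r(T_{ik})-\frac{2\mu_r}{N_1}\sum_je_{ij}\,q_r(T_{ij}).\tag{3.2}
$$

Let $\Sigma=\sum_iE(\xi_i\xi_i^{\mathrm T})$, and write $\theta$ and $\hat\theta$ for the vectors of the first $j_0$ true and estimated eigenvalues.

THEOREM 1. *Assume conditions* (A).

(a) *For $1\le r\le j_0$ we have $\|\hat\psi_r-\psi_r\|=O_p(\rho+h_\mu^2)$. If $h_\mu=o(h_\phi)$, then*

$$
\|\hat\psi_r-\psi_r\|^2=\frac{C_1}{Nh_\phi}+C_2h_\phi^4+\frac{\mu_r^2\,C_3}{N_1h_\mu}+o_p(\rho^2).\tag{3.3}
$$

(b) *If $h_\mu+h_\phi=o(n^{-1/4})$ and $nh_\mu^2\to\infty$, then*

$$\hat\theta-\theta=\sum_i\xi_i+o_p(n^{-1/2}).\tag{3.4}$$

*The matrices $n\Sigma$ are bounded, and $n^{1/2}(\hat\theta-\theta)\to N(0,\Sigma_\infty)$ in distribution along any subsequence on which $n\Sigma\to\Sigma_\infty$. In particular, $a^{\mathrm T}(\hat\theta-\theta)/(a^{\mathrm T}\Sigma a)^{1/2}\to N(0,1)$ for every vector $a$ with $\liminf n\,a^{\mathrm T}\Sigma a>0$.*

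3.2. *Discussion.* We first check that the theorem covers conditions (C) of [5]. We read those conditions with two conventions implicit in that paper: $K$ is a probability density, and the eigenvalues assumed distinct are those of $\psi$. Conditions (C) require all moments of $\varepsilon$ and of $\sup|X^{(l)}|$ for $l\le2$. This gives our first condition, by differentiation under the expectation. For some $\eta>0$ they also require $n^{\eta-1/2}\le h_\mu=o(1)$, together with:

- in part (a), $n^{\eta-1/3}\le h_\phi=o(1)$, $h_\mu=o(h_\phi)$, and $\max(n^{-1/3}h_\phi^{2/3},n^{-1}h_\phi^{-8/3})=o(h_\mu)$;
- in part (b), $n^{\eta-3/8}\le h_\phi$ and $h_\mu+h_\phi=o(n^{-1/4})$.

Each set implies our bandwidth conditions for that part.

Next we compare conclusions. Put $x=X-\mu$ and $c_{rs}=\int\psi_r\psi_s/f$. In [5], expansion (3.3) appears with our $C_2$, with $\mu_r$ replaced by zero, and with

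$$
\begin{aligned}
C_1^{\circ}&=\kappa\iint\frac{E\{x(s)^2x(t)^2\}+\sigma^2}{f(s)f(t)}\,\psi_r(s)^2\,ds\,dt,\\
\Sigma^{\circ}_{rs}&=N^{-2}\{\nu(r,s)+N\sigma^2c_{rs}^2\}
\end{aligned}
$$

in place of $C_1$ and $\Sigma_{rs}$. Here $\nu(r,s)$ is the sum over $i$ of the covariances between the $r$th and $s$th of the variables

$$\sum_{j<k}\{x_i(T_{ij})x_i(T_{ik})-\psi(T_{ij},T_{ik})\}\,q_r(T_{ij})q_r(T_{ik}).$$

A change of units shows, without using our theorem, that these constants cannot be right. Multiply $X$ and $\varepsilon$ by $\lambda>0$. Then $\hat\psi_r$, $\psi_r$ and $C_2$ are unchanged, while $C_1^\circ$ increases strictly with $\lambda$. So for $h_\phi=n^{-1/5}$ the printed expansion holds for at most one $\lambda$. Likewise $\hat\theta-\theta$ is multiplied by $\lambda^2$, but $\Sigma^\circ$ is not multiplied by $\lambda^4$ when $\sigma>0$.

The third term in (3.3) is also needed. Conditions (C) allow $h_\phi=n^{-1/5}$ with $h_\mu=n^{-2/5}$. If $\mu_r\ne0$, then (3.3) shows that the squared error is of exact order $n^{-3/5}$, not $n^{-4/5}$. The proof in [5] reduces to $\mu\equiv0$, but $\hat\psi$ is not invariant under adding a function to every curve. When $\mu_r=0$, (3.3) has exactly the form and the remainder stated in [5]. For every $\mu$, the rate $n^{-2/5}$ announced there is attained with $h_\mu\asymp h_\phi\asymp n^{-1/5}$, by the first assertion of part (a).

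Finally, the terms of degree 0, 1 and 2 in the errors in (3.2) are uncorrelated with one another. When $\mu\equiv0$ this gives

$$
N^2\Sigma_{rs}=\nu(r,s)+\sigma^2c_{rs}\Big\{N_2\int\frac{\psi(t,t)\psi_r(t)\psi_s(t)}{f(t)}\,dt+N_3\theta_r1_{\{r=s\}}\Big\}+N\sigma^4c_{rs}^2,
$$

which agrees with $\Sigma^\circ$ if $\sigma=0$. For any $\mu$, the terms of degree 2 contribute $N^{-1}\sigma^4(c_{rs}^2)$ to $\Sigma$. This matrix is positive definite when $\sigma>0$, by Schur's product theorem. So the last condition in part (b) holds for all $a\ne0$ whenever noise is present.

## 4. Proof of Theorem 1.

Rescaling the bandwidths, we may assume that $K$ vanishes outside $[-1,1]$. The letters $c$ and $C$ denote positive constants not depending on $n$. Note that $N_1\asymp N_2\asymp n$. For $r\le j_0$ we have $\theta_r>0$, so $\psi_r=\theta_r^{-1}\psi\psi_r$ is continuous and $q_r$ is bounded. Steps (ii)–(iv) apply to both $d=1$ and $d=2$, and in each case $nh^d/\log n\to\infty$.

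*Step* (i): *Perturbation.* Put $\Delta=\hat\psi-\psi$. Fix $r\le j_0$, and let $R$ be the bounded symmetric operator with $R\psi_r=0$ and $R\psi_k=(\theta_r-\theta_k)^{-1}\psi_k$ for $k\ne r$.

LEMMA 1. *If $\|\Delta\|$ is sufficiently small, then*

$$
\begin{aligned}
\|\hat\psi_r-\psi_r-R\Delta\psi_r\|&\le C\|\Delta\|\,\|\Delta\psi_r\|,\\
|\hat\theta_r-\theta_r-\langle\Delta\psi_r,\psi_r\rangle|&\le C\|\Delta\psi_r\|^2.
\end{aligned}
$$

PROOF. Put $\tau=\hat\theta_r-\theta_r$. Weyl's inequality gives $|\tau|\le\|\Delta\|$. Write $\hat\psi_r=a\psi_r+y$, with $a\ge0$ and $y\perp\psi_r$. The eigenvalue equation reads

$$(\theta_r-\psi)y=(\Delta-\tau)(a\psi_r+y).\tag{4.1}$$

Applying $R$ gives $y=aR\Delta\psi_r+R(\Delta-\tau)y$. The last term has norm at most $C\|\Delta\|\|y\|$. Hence $\|y\|\le C\|\Delta\psi_r\|$ for small $\|\Delta\|$. As $0\le1-a\le\|y\|^2$, the first bound follows. The inner product of (4.1) with $\psi_r$ gives $\tau=\langle\Delta\psi_r,\psi_r\rangle+a^{-1}\langle\Delta\psi_r,y\rangle$, and so the second. $\square$

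*Step* (ii): *The weights.* For continuous $G$, with scalar, vector or matrix values, put

$$S_G(u)=N_d^{-1}\sum_\alpha K_h(T_\alpha-u)\,G(s_\alpha).$$

Thus $M=S_{zz^{\mathrm T}}$, and $\hat f=S_1$ is a kernel estimator of $f_d$. Call $t$ *regular* if it is interior to $\mathscr I^d$ and is a Lebesgue point of $f_d$. Almost every $t$ is regular, by Lebesgue's differentiation theorem. For regular $t$ and fixed $s$,

$$S_G(t+hs)\to f_d(t)\int KG\quad\text{in probability}.\tag{4.2}$$

Indeed, the mean is $\int K(y)G(y)f_d\{t+h(s+y)\}\,dy$, which has this limit. Subjects are independent and the $m_i$ are bounded, so each entry has variance at most $C(nh^d)^{-1}E\hat f(t+hs)$, which tends to zero. In particular $M(t+hs)\to f_d(t)\Lambda$, where $\Lambda=\operatorname{diag}(1,\kappa_2,\dots,\kappa_2)$.

LEMMA 2. *There are events $\Omega_n$, determined by the observation times, with $P(\Omega_n)\to1$ and on which $M(u)$ has least eigenvalue at least $c$ for all $u\in\mathscr I^d$. Set $M^{-1}=0$, and so $w_\alpha=0$, off $\Omega_n$. Then*

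$$|w_\alpha(u)|\le CK_h(T_\alpha-u),\qquad N_d^{-1}\sum_\alpha|w_\alpha(u)|\le C\hat f(u)^{1/2}.\tag{4.3}$$

*Moreover, with $\tilde w_\alpha(u)=K_h(T_\alpha-u)/f_d(T_\alpha)$,*

$$\max_\alpha E\|w_\alpha-\tilde w_\alpha\|^2=o(h^{-d}).\tag{4.4}$$

PROOF. For a unit vector $a$, the continuous function $K(s)\{a^{\mathrm T}z(s)\}^2$ does not vanish identically on any open orthant. By compactness of the unit sphere there is a $\delta>0$ such that, for every $a$ and every orthant, this function exceeds $\delta$ on some axis-parallel cube of side $\delta$ in that orthant.

Divide $\mathscr I^d$ into equal cubical cells, with side between $\delta h/4$ and $\delta h/2$. The $n$ points $(T_{i1},\dots,T_{id})$ are independent, and each falls in a given cell with probability $p\ge ch^d$. Let $\Omega_n$ be the event that every cell receives at least half its expected number of these points. Chernoff's bound, $P\{\mathrm{Bin}(n,p)\le np/2\}\le e^{-np/8}$, gives

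$$1-P(\Omega_n)\le Ch^{-d}\exp(-cnh^d)\to0.$$

For small $h$ and any $u\in\mathscr I^d$, the map $s\mapsto u+hs$ sends at least one orthant of $[-1,1]^d$ into $\mathscr I^d$. The image of the cube found above contains a cell. Keeping only the points in that cell, we obtain $a^{\mathrm T}M(u)a\ge c$ on $\Omega_n$.

The first bound in (4.3) is now immediate from (2.1). By the Cauchy–Schwarz inequality, the square of the sum in the second bound is at most $\hat f(u)\{M(u)^{-1}\}_{11}\le C\hat f(u)$.

For (4.4), take any sequence of indices $\alpha$, and fix $s$. Removing from $M$ the subject to which $\alpha$ belongs changes it by $O\{(nh^d)^{-1}\}$, uniformly, and what remains is independent of $T_\alpha$. Since $T_\alpha$ is almost surely regular, conditioning on it and using (4.2) gives

$$M(T_\alpha+hs)-f_d(T_\alpha)\Lambda\to0\quad\text{in probability}.$$

Now $h^d\|w_\alpha-\tilde w_\alpha\|^2$ is the integral, over those $s\in[-1,1]^d$ with $T_\alpha+hs\in\mathscr I^d$, of

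$$K(s)^2\big\{[M(T_\alpha+hs)^{-1}z(-s)]_1-f_d(T_\alpha)^{-1}\big\}^2.$$

This integrand is bounded. It tends to zero in probability for each $s$, because $[\Lambda^{-1}z(-s)]_1=1$. Bounded convergence gives (4.4). $\square$

On $\Omega_n$ the weights reproduce affine functions. Therefore $\hat g-g=B_d+V_d$ there, where

$$
\begin{aligned}
B_d(u)&=N_d^{-1}\sum_\alpha w_\alpha(u)\{g(T_\alpha)-g(u)-\nabla g(u)^{\mathrm T}(T_\alpha-u)\},\\
V_d(u)&=N_d^{-1}\sum_\alpha w_\alpha(u)\,e_\alpha.
\end{aligned}
$$

*Step* (iii): *The bias.* Let $H$ be the Hessian of $g$. We show that

$$\|B_d-\tfrac12\kappa_2h^2\operatorname{tr}H\|=o_p(h^2).\tag{4.5}$$

Put $Q=(h^{-2}B_d-\frac12\kappa_2\operatorname{tr}H)^2$. As $H$ is bounded, (4.3) gives $Q\le C(1+\hat f)$. Fix a regular $u$, and take $G(s)=\frac12z(s)\,s^{\mathrm T}H(u)s$. By Taylor's theorem at $u$, (4.3) and (4.2),

$$h^{-2}B_d(u)=[M(u)^{-1}S_G(u)]_1+o_p(1)\to\tfrac12\kappa_2\operatorname{tr}H(u)$$

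in probability. So for almost every $u$, the nonnegative variable $C(1+\hat f)-Q$ tends in probability to $C(1+f_d)$. Since $\int\hat f\le1=\int f_d$, Fatou's lemma gives

$$C\int(1+f_d)\le C\int(1+f_d)-\limsup E\int Q.$$

Hence $E\int Q\to0$, which proves (4.5).

*Step* (iv): *The stochastic error.* Given the observation times, the $e_\alpha$ are centered, have bounded variances, and are independent between subjects. Each subject has boundedly many of them. So, for any elements $a_\alpha$ of a Hilbert space that depend only on the observation times,

$$E\Big\|\sum_\alpha e_\alpha a_\alpha\Big\|^2\le C\sum_\alpha E\|a_\alpha\|^2.\tag{4.6}$$

With (4.3), this gives $\|V_d\|^2=O_p\{(nh^d)^{-1}\}$. Define functions on $\mathscr I$ by

$$
\begin{aligned}
U_1&=\sum_{i,j}\frac{e_{ij}}{f(T_{ij})}\,K_{h_\mu}(T_{ij}-\cdot),\\
U_2&=\sum_{i,j}\Big\{\sum_{k:k\ne j}\frac{e_{ijk}\,q_r(T_{ik})}{f(T_{ij})}\Big\}K_{h_\phi}(T_{ij}-\cdot).
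\end{aligned}
$$

LEMMA 3. *With the first two remainders measured in $L_2(\mathscr I)$,*

$$
\begin{aligned}
V_1&=N_1^{-1}U_1+o_p\{(nh_\mu)^{-1/2}\},\\
V_2\psi_r&=N_2^{-1}U_2+o_p\{(nh_\phi)^{-1/2}\},\\
\langle V_1,\psi_r\rangle&=N_1^{-1}\sum_{i,j}e_{ij}\,q_r(T_{ij})+o_p(n^{-1/2}),\\
\langle V_2\psi_r,\psi_r\rangle&=N_2^{-1}\sum_i\sum_{j\ne k}e_{ijk}\,q_r(T_{ij})q_r(T_{ik})+o_p(n^{-1/2}).
\end{aligned}
$$

PROOF. Each left side is obtained by integrating $l$ of the $d$ arguments of $V_d$ against $\psi_r$, where $0\le l\le d$. Apply this operation to a single weight $w_\alpha$, and make two replacements.

First replace $w_\alpha$ by $\tilde w_\alpha$. Their difference is supported in a cube of side $2h$, and $\psi_r$ is bounded. By the Cauchy–Schwarz inequality and (4.4), the error has mean squared norm at most $Ch^lE\|w_\alpha-\tilde w_\alpha\|^2=o(h^{l-d})$.

Each integrated argument now gives a factor $\int_{\mathscr I}K_h(T-v)\psi_r(v)\,dv$, where $T$ is a coordinate of $T_\alpha$. Replace this factor by $\psi_r(T)$, to which it converges boundedly and almost surely. Each remaining argument gives a factor of squared norm at most $\kappa/h$, so this error also has mean squared norm $o(h^{l-d})$.

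Both bounds are uniform in $\alpha$. The replacements produce the stated leading terms, and by (4.6) the total error is $o_p\{(nh^{d-l})^{-1/2}\}$. $\square$

*Step* (v): *The norm of a kernel sum.* Both $U_1$ and $U_2$ have the form $U=\sum_{i,j}A_{ij}K_h(T_{ij}-\cdot)$. The coefficient $A_{ij}$ depends only on subject $i$, is square integrable, and has mean zero given the observation times. The law of $(A_{ij},T_{ij})_{j\le m_i}$ depends only on $m_i$, so only finitely many laws occur.

LEMMA 4. *For such a sum, and for any fixed compact operator $L$ on $L_2(\mathscr I)$,*

$$\frac hn\|U\|^2=\frac\kappa n\sum_{i,j}E(A_{ij}^2)+o_p(1),\qquad\frac hn\|LU\|^2=o_p(1).$$

PROOF. Put $\gamma(s,t)=h\langle K_h(s-\cdot),K_h(t-\cdot)\rangle$. Then $0\le\gamma\le\kappa$. As $h\to0$, $\gamma(s,t)\to0$ for $s\ne t$, and $\gamma(t,t)\to\kappa$ for interior $t$. We have

$$\frac hn\|U\|^2=\frac1n\sum_{i,i'}J_{ii'},\qquad J_{ii'}=\sum_{j,j'}A_{ij}A_{i'j'}\,\gamma(T_{ij},T_{i'j'}).$$

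The observation times are almost surely distinct and interior. By dominated convergence, uniformly in the indices,

$$E\Big|J_{ii}-\kappa\sum_jA_{ij}^2\Big|\to0,\qquad E(J_{ii'}^2)\to0\quad(i\ne i').$$

For the second limit, note that $A_{ij}^2A_{i'j'}^2$ is integrable by independence. The $J_{ii'}$ with $i<i'$ are centered and uncorrelated, so $n^{-1}\sum_{i\ne i'}J_{ii'}\to0$ in mean square. The weak law of large numbers, applied to $\sum_jA_{ij}^2$ for each value of $m_i$, now gives the first assertion.

In particular $W=(h/n)^{1/2}U$ satisfies $\|W\|=O_p(1)$. For a bounded function $p$, independence of subjects gives $E\langle W,p\rangle^2\le Ch\to0$. Every compact operator is a limit in operator norm of finite sums of operators $p'\otimes p$ with $p$ bounded. Hence $\|LW\|=o_p(1)$. $\square$

For $U_1$, and for $U_2$ after separating equal from unequal pairs of indices $k$, the sum $\sum_{i,j}E(A_{ij}^2)$ equals, respectively,

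$$N_1\int\frac{\psi(t,t)+\sigma^2}{f(t)}\,dt\qquad\text{and}\qquad N_2v_r+N_3v_r'.\tag{4.7}$$

*Step* (vi): *Proof of part* (a). Put $D=\hat\mu-\mu$. Then $\Delta=(\hat\phi-\phi)-D\otimes\mu-\hat\mu\otimes D$, and so

$$\Delta\psi_r=(\hat\phi-\phi)\psi_r-\mu_rD-\langle D,\psi_r\rangle\hat\mu.\tag{4.8}$$

By Steps (iii) and (iv), $\|D\|$ and $\|\hat\phi-\phi\|$ are $o_p(1)$. Hence $\|\Delta\|=o_p(1)$ and $\|\hat\mu\|=O_p(1)$. The same steps give $\langle D,\psi_r\rangle=O_p(n^{-1/2}+h_\mu^2)$. As $n^{-1/2}=o(\rho)$, inserting (4.5) and Lemma 3 into (4.8) yields

$$\Delta\psi_r=h_\phi^2\chi\psi_r+N_2^{-1}U_2-\mu_rN_1^{-1}U_1+O_p(h_\mu^2)+o_p(\rho).\tag{4.9}$$

By Lemma 4,

$$\|\Delta\psi_r\|=O_p(\rho+h_\mu^2),\tag{4.10}$$

and Lemma 1 gives the first assertion of part (a).

Now let $h_\mu=o(h_\phi)$, so that $h_\mu^2=o(\rho)$. Only one of the two kernel sums in (4.9) matters. If $\mu_r=0$, put $F=N_2^{-1}U_2$. If $\mu_r\ne0$, put $F=-\mu_rN_1^{-1}U_1$, and note that $\|N_2^{-1}U_2\|=o_p(\rho)$ and $C_1/(Nh_\phi)=o(\rho^2)$. In both cases Lemma 1 gives

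$$\hat\psi_r-\psi_r=h_\phi^2R\chi\psi_r+RF+o_p(\rho).$$

The operator $R-\theta_r^{-1}\mathrm{Id}$ is compact, because $(\theta_r-\theta_k)^{-1}-\theta_r^{-1}\to0$ as $\theta_k\to0$ and vanishes when $\theta_k=0$. Lemma 4, applied to this operator and to one of rank one, gives

$$RF=\theta_r^{-1}F+o_p(\rho),\qquad\langle R\chi\psi_r,F\rangle=o_p(\rho).$$

Therefore

$$\|\hat\psi_r-\psi_r\|^2=h_\phi^4\|R\chi\psi_r\|^2+\theta_r^{-2}\|F\|^2+o_p(\rho^2).$$

The first term is $C_2h_\phi^4$. By Lemma 4 and (4.7), the second equals, up to $o_p(\rho^2)$, either $C_1/(Nh_\phi)$ or $\mu_r^2C_3/(N_1h_\mu)$, according as $\mu_r=0$ or $\mu_r\ne0$. This proves (3.3).

*Step* (vii): *Proof of part* (b). Here $nh_\phi^2\to\infty$, $nh_\mu^2\to\infty$, and both squared bandwidths are $o(n^{-1/2})$. So (4.10) gives $\|\Delta\psi_r\|^2=o_p(n^{-1/2})$. By Lemma 1 and (4.8),

$$\hat\theta_r-\theta_r=\langle(\hat\phi-\phi)\psi_r,\psi_r\rangle-2\mu_r\langle D,\psi_r\rangle-\langle D,\psi_r\rangle^2+o_p(n^{-1/2}).$$

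The squared term is $O_p(n^{-1})$, and both biases are $o_p(n^{-1/2})$ by (4.5). The last two formulae of Lemma 3 now give (3.4).

By (3.2), $n\xi_i$ is a linear combination, with bounded coefficients, of two centered square-integrable vectors whose joint law depends only on $m_i$. Thus the variables $|n\xi_i|^2$ are uniformly integrable. It follows that $n\Sigma$ is bounded and that the array $n^{1/2}\xi_i$ satisfies Lindeberg's condition. The Lindeberg–Feller theorem gives the stated limit along any subsequence on which $n\Sigma$ converges. Every subsequence has a further subsequence of this kind, which gives the last assertion. $\square$
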